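\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}
\title{On the Nash equilibria of the traditional form of \textit{baccara banque}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the traditional form of \textit{baccara banque}, Player~2 sees Player~1's third card before deciding whether to draw. If cards are dealt with replacement and only the totals of two-card hands are observed, this is a $2\times2^{12}\times2^{1144}$ zero-sum game, which depends on the fraction $\theta$ of the stakes placed on Player~1. Ethier and Lee found Nash equilibria, with no uniqueness assertion, for a simplified model in which Player~2 disregards what he sees. We remove that simplification and determine all Nash equilibria for every $\theta\in(0,1)$. The two Players' behavioral strategies are unique unless $\theta$ lies in one short interval, approximately $[0.8553,0.8564]$, in whose interior there are exactly three equilibrium pairs. For each pair, Banker's equilibrium strategies are the solutions of an explicit system of linear conditions.
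\end{abstract}

\section{Introduction}

In \textit{baccara banque} a single Banker hand is played against two opponents at once. The game with one opponent, \textit{baccara chemin de fer}, was solved by Kemeny and Snell (1957), and more refined models were treated by Foster (1964), Ethier and G\'amez (2013), and Ethier and Lee (2023), among others. Less is known about the three-person game. Downton and Lockwood (1976) studied its traditional form numerically at nine ratios of the stakes. Ethier and Lee (2015) showed that the algorithm used there for the Nash equilibrium is invalid. For a simplified model and all ratios of the stakes, they found Nash equilibria as well as two cooperative solutions, but their method could not rule out other Nash equilibria. As far as we know, no correct Nash equilibrium of the traditional game has been published.

The rules are as follows. Player~1, Player~2, and Banker each receive two cards face down. Aces count 1, tens and court cards count 0, other cards have their face value, and a hand's total is computed modulo 10. A two-card total of 8 or 9 is a \textit{natural}. A Banker natural ends play at once, and otherwise a Player with a natural wins. A Player without one takes a third card, face up, on totals 0--4, stands on 6--7, and has a free choice on 5. Player~1 moves first, then Player~2, and then Banker, who may draw or stand as he likes. Banker's total is compared with that of each Player, the higher total winning at even odds and ties being void. The stakes on Players~1 and 2 are $\theta$ and $1-\theta$.

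Like Kemeny and Snell (1957) and Ethier and Lee (2015), we assume throughout that cards are dealt with replacement and that each participant sees the total, but not the composition, of his own two cards. Each Player then produces a public \textit{signal}: a third-card value $0,\dots,9$, or $S$ (stand), or $N$ (natural). In the traditional game Player~2 may base his choice on Player~1's signal, so he has $2^{12}$ pure strategies. In the simplified model he has only two.

We find all Nash equilibria of the traditional game for all $\theta\in(0,1)$ (Theorem~\ref{main}). Player~1 stands on 5 for $\theta$ below about $0.1398$. He draws with probability $9/11$, as in \textit{chemin de fer}, for $\theta$ between about $0.1705$ and $0.8553$. Seven formulas describe his strategy outside one short interval, where uniqueness fails. Player~2's twelve drawing probabilities are given by a single formula (Proposition~\ref{second}). They are never all equal, so no equilibrium of the simplified model is an equilibrium of the traditional game. We do not treat the cooperative solutions of the traditional game.

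The proof rests on the fact that, once Player~1's strategy is fixed, each of his signals leads to a game of \textit{chemin de fer} in which Banker's payoffs are biased. We solve all these games at once. What remains is the sign of a single quantity, Player~1's gain from drawing on 5. Every numerical estimate can be checked by hand from Table~\ref{AB}.

\section{Evaluation of the payoffs}\label{payoffs}

A card has value $k$ with probability $w(k)/13$, where $w(0)=4$ and $w(k)=1$ otherwise. A two-card total is $i$ with probability $W(i)/169$, where $W(0)=25$ and $W(i)=16$ otherwise. The letter $k$ always ranges over $0,\dots,9$. A Player who draws on 5 with probability $x$ produces the signals $k$, $S$, $N$ with probabilities $P_x(k)=w(k)\pi$, $P_x(S)=\sigma$, $P_x(N)=\nu$, where
$$
\pi=\pi(x):=\frac{89+16x}{2197},\qquad \sigma=\sigma(x):=\frac{16(3-x)}{169},\qquad \nu:=\frac{32}{169}.
$$

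Against a final total $m$, Banker's expected gain from drawing rather than standing on $j$ is $h(m,j)/13$, where
$$
h(m,j):=9-2m+10\sgn(m-j).
$$
Let $g_{t,j}(x)$ be the conditional mean of $h(m,j)$ given the Player's signal $t\ne N$, and put $g_{N,j}:=0$. With $M$ denoting reduction modulo 10,
$$
g_{k,j}(x)=\frac{A_{k,j}+16B_{k,j}x}{89+16x},\qquad A_{k,j}:=\sum_{i=0}^4W(i)h(M(i+k),j),\qquad B_{k,j}:=h(M(5+k),j),
$$
$$
g_{S,j}(x)=\frac{21-9x}{3-x}\ \ (j\le4),\qquad g_{S,5}(x)=\frac{11+x}{3-x},\qquad g_{S,6}(x)=\frac{11x-9}{3-x},\qquad g_{S,7}(x)<0.
$$

\begin{table}[htb]
\caption{\label{AB}The pairs $A_{k,j},B_{k,j}$.}
$$
\begin{array}{c|rrrrrr}
k&j=2&j=3&j=4&j=5&j=6&j=7\\\hline
0&391,9&71,9&-249,9&-409,-1&-409,-11&-409,-11\\
1&533,7&213,7&-107,7&-427,7&-587,-3&-587,-13\\
2&765,5&355,5&35,5&-285,5&-605,5&-765,-5\\
3&837,3&587,3&177,3&-143,3&-463,3&-783,3\\
4&659,1&659,1&409,1&-1,1&-321,1&-641,1\\
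5&481,-1&481,-1&481,-1&231,-1&-179,-1&-499,-1\\
6&303,-3&303,-3&303,-3&303,-3&53,-3&-357,-3\\
7&125,5&125,-5&125,-5&125,-5&125,-5&-125,-5\\
8&107,13&-53,3&-53,-7&-53,-7&-53,-7&-53,-7\\
9&249,11&-71,11&-231,1&-231,-9&-231,-9&-231,-9
\end{array}
$$
\end{table}

For $t\ne N$, the quantity $g_{t,j}(x)$ is nonincreasing in $j$, positive for $j\le2$, and negative for $j=7$. So in any equilibrium Banker draws on 0--2 and stands on 7, and from now on $j\in\{3,4,5,6\}$. For these $j$ and for $t\ne N$, each $g_{t,j}$ is strictly monotone in $x$.

Suppose a Player holds 5, and Banker draws on $j$ after signal $t$ with probability $\delta(t,j)$. The Player's expected gain from drawing rather than standing, multiplied by $169^2$, is
$$
\sum_{j=0}^7W(j)\Big[13h(j,5)-\sum_kw(k)B_{k,j}\delta(k,j)+13h(5,j)\delta(S,j)\Big].
$$
The brackets for $j=0,1,2,7$ equal $-13,-19,-25,65$, and the constant terms for $j=3,4,5,6$ are $-91,-117,-13,91$. The sum is therefore $16F(\delta)$, where
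\begin{equation}\label{F}
F(\delta):=-\frac{2069}{16}+\sum_{t\ne N}\sum_{j=3}^6c_{t,j}\delta(t,j),
\end{equation}
with $c_{k,j}:=-w(k)B_{k,j}$ and $(c_{S,3},\dots,c_{S,6}):=(117,117,-13,-143)$.

Let $p$ be the probability that Player~1 draws on 5, and $x_s$ the probability that Player~2 draws on 5 after signal $s$. Let $d(s,t,j)$ be the probability that Banker draws on $j$ after signals $s,t$. (The values $d(N,N,j)$ play no role.) Put
$$
\lambda:=\frac{\theta}{1-\theta},\qquad \bar d(s,j):=\sum_tP_{x_s}(t)\,d(s,t,j).
$$
Let $H(y)$ be $\{0\}$, $[0,1]$, or $\{1\}$ according as $y<0$, $y=0$, or $y>0$.

\begin{lemma}\label{conditions}
The triple $(p,x,d)$ is a Nash equilibrium if and only if, for all $s,t,j$,
\begin{align}
d(s,t,j)&\in H\big(\lambda g_{s,j}(p)+g_{t,j}(x_s)\big),\label{B}\\
x_s&\in H\big(F(d(s,\cdot,\cdot))\big),\label{P2}\\
p&\in H(\Phi),\qquad\text{where }\Phi:=F(\bar d).\label{P1}
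\end{align}
\end{lemma}

\begin{proof}
Each participant moves at most once, and each information set has positive probability under all strategies. So equilibrium means optimality at every information set. Given $(s,t)$, Banker's gain from drawing is $[\theta g_{s,j}(p)+(1-\theta)g_{t,j}(x_s)]/13$. After signal $s$, Player~2 faces the drawing probabilities $d(s,\cdot,\cdot)$. Player~1 faces $\bar d$, which accounts for Player~2's reaction to his signal.
\end{proof}

The splitting of Banker's gain in \eqref{B} goes back to Downton and Lockwood (1976); see also Ethier and Lee (2015, Section~4).

\section{Player 2's strategy}

We refer to the part of the game following signal $s$ as \textit{row} $s$, and to the pairs $(t,j)$ as its \textit{cells}. Put $\beta_j:=\lambda g_{s,j}(p)$, so that $\beta_3\ge\beta_4\ge\beta_5\ge\beta_6$. With $x=x_s$ and $\delta=d(s,\cdot,\cdot)$, conditions \eqref{B} and \eqref{P2} read
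\begin{equation}\label{row}
\delta(t,j)\in H(\beta_j+g_{t,j}(x)),\qquad x\in H(F(\delta)).
\end{equation}
For $t\ne N$, let $\xi_{t,j}$ be the point of $[0,1]$ that minimizes $|\beta_j+g_{t,j}(\cdot)|$. It is the solution of a linear equation, or else an endpoint. For instance, $\xi_{S,6}=(9-3\beta_6)/(11-\beta_6)$ for $-1\le\beta_6\le3$. If $g_{t,j}$ is decreasing, Banker draws at $(t,j)$ when $x<\xi_{t,j}$ and stands when $x>\xi_{t,j}$. If it is increasing, he does the opposite. Locating equilibria among such switching points is the idea of Foster's (1964) algorithm, which Ethier and Lee (2023) extended to bimatrix games. Here the outcome has a closed form. We write $\vee$ for maximum and $\wedge$ for minimum.

\begin{proposition}\label{second}
For any real $\beta_3\ge\beta_4\ge\beta_5\ge\beta_6$, the system \eqref{row} has a solution, and every solution has $x=X(\beta)$, where
\begin{equation}\label{X}
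X(\beta):=\min\big\{\xi_{S,4},\ \ \xi_{S,6},\ \ \xi_{7,6}\vee\xi_{1,5}\vee\xi_{9,5},\ \ \xi_{7,6}\vee\xi_{0,4}\vee\xi_{S,5}\vee(\xi_{8,4}\wedge\xi_{6,5})\vee(\xi_{7,5}\wedge\xi_{4,5})\big\}.
\end{equation}
\end{proposition}

\begin{proof}
Kakutani's theorem gives existence. For uniqueness it suffices to show, for every $\delta$ satisfying the first condition of \eqref{row}, that $F(\delta)>0$ if $x<X$ and $F(\delta)<0$ if $x>X$. Since $F$ is affine, we may take $\delta$ to be $\{0,1\}$-valued. Among the cells in \eqref{X}, $g$ is increasing at $(S,5)$, $(S,6)$, $(0,4)$, $(1,5)$, $(4,5)$ and decreasing at the others.

Here and later put
$$
e_j:=\delta(S,j),\qquad m_j:=\sum_kw(k)\delta(k,j),\qquad C_j:=\sum_kc_{k,j}\delta(k,j),\qquad C:=\sum_jC_j.
$$
Write $k\succ l$ if $g_{k,j}>g_{l,j}$ on $[0,1]$, in which case $\delta(k,j)\ge\delta(l,j)$. Comparing numerators at $x=0$ and $x=1$ gives
\begin{equation}\label{order}
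\begin{array}{ll}
j=3:&4\succ5,\quad3\succ6,\quad2\succ7;\\
j=4:&1,\dots,7\succ0,\quad8\succ9;\\
j=5:&6\succ5\succ7\succ4\succ\{3,8\}\succ\{2,9\}\succ0,\quad2\succ1;\\
j=6:&7\succ6\succ8\succ5\succ\text{all others}.
\end{array}
\end{equation}
With $\delta_k=\delta(k,5)$ we thus have
\begin{equation}\label{pairs}
C_5=(\delta_5-\delta_4)+3(\delta_6-\delta_3)+5(\delta_7-\delta_2)+7(\delta_8-\delta_1)+9\delta_9+4\delta_0\ge0.
\end{equation}
The same pairing gives $C_6\ge0$ and $C_3\le-36\,\delta(0,3)$. If $\delta(0,4)=1$, then $\beta_3\ge\beta_4\ge1$, so $C_3=-57$, $e_3=e_4=1$, and
\begin{equation}\label{F04}
F=-\tfrac{133}{16}+7\delta(8,4)-\delta(9,4)+13(1-e_5)+C_5+C_6-143e_6.
\end{equation}

Suppose $x>X$, so that $x$ exceeds one of the four terms of \eqref{X}.

(i) If $x>\xi_{S,4}$, then $\beta_4<-6$. Banker stands whenever $j\ge4$, and $F\le-2069/16+117<0$.

(ii) If $x>\xi_{S,6}$, then every $e_j$ is 1 and $F=C-821/16$. Also $\delta(0,3)=1$, because $g_{0,3}>g_{S,6}$. If $\delta(0,6)=0$, then $C\le-36+16+29+28=37$. If $\delta(0,6)=1$, then $\beta_6\ge409/89$, so $C_3+C_4=-94$ and $C\le-94+29+72=7$. In both cases $F<0$.

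(iii) If $x$ exceeds the third term, then $\delta(7,6)=0$, $\delta(1,5)=1$, and $\delta(9,5)=0$. Hence $C_5=C_6=0$. Since $\beta_5\ge3$, we have $\delta(0,4)=e_5=1$, and \eqref{F04} is negative.

(iv) If $x$ exceeds the fourth term, then $C_6=0$ and $\delta(0,4)=e_5=1$. If $\delta(6,5)=0$, then $C_5=0$ and \eqref{F04} is negative. Otherwise $x>\xi_{8,4}$, and Banker stands at both $(8,4)$ and $(8,5)$. At $j=5$ he then draws on an initial segment of $6,5,7,4,3$, so $C_5\in\{3,4,9,8,5\}$. The value 9 is excluded by $x>\xi_{7,5}\wedge\xi_{4,5}$, and again \eqref{F04} is negative.

Now suppose $x<X$. Then $e_3=e_4=1$ and $e_6=0$. If $\delta(0,4)=0$, summing the negative coefficients gives $C_3\ge-66$ and $C_4\ge-17$, so $F\ge1467/16-83>0$. If $\delta(0,4)=1$ and $e_5=0$, then \eqref{F04} is positive. So assume $\delta(0,4)=e_5=1$, which implies $x\ge\xi_{0,4}\vee\xi_{S,5}$. Three cases remain.

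(v) Let $x<\xi_{7,6}$. Banker draws at $(7,5)$ and $(7,6)$, and $C_6\ge5$ because $8\succ2$. If $\delta(8,4)=1$, then $F\ge-133/16+6+5>0$. If not, then $\beta_5\le-g_{8,4}(x)=-g_{8,5}(x)$, so $\delta(2,5)=0$. Then $C_5\ge5$ and $F\ge-133/16+10>0$.

(vi) Let $\xi_{7,6}\le x<\xi_{8,4}\wedge\xi_{6,5}$. Then $\delta(8,4)=\delta(6,5)=1$. The third term of \eqref{X} shows that $\delta(1,5)=0$ or $\delta(9,5)=1$. By \eqref{order} and \eqref{pairs}, $C_5\ge3$, so $F\ge-133/16+6+3>0$.

(vii) Let $x<\xi_{7,5}\wedge\xi_{4,5}$. Then $C_5=9$ and $F>0$.
\end{proof}

We record four consequences of \eqref{X}:
\begin{equation}\label{ranges}
\begin{array}{ll}
X=1&\text{if }-6\le\beta_4\le1\text{ and }\beta_6\le-1,\\
X\ge9/11&\text{if }-6\le\beta_4\le1443/1123\text{ and }\beta_6\le0,\\
X\ge3/4&\text{if }\beta_5\ge-17/7\text{ and }\beta_6\le1/3,\\
X=\xi_{S,6}&\text{if }\beta_6\ge-3/7.
\end{array}
\end{equation}
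For the third, note that $g_{1,5}=g_{9,5}$ and $g_{0,4}=g_{8,4}$ at $x=49/64$. Hence $\xi_{1,5}\vee\xi_{9,5}$ and $\xi_{0,4}\vee\xi_{8,4}$ are always at least $49/64$.

\section{Nash equilibrium}

The following notation is used for the rest of the paper:
$$
b:=\lambda g_{S,6}(p),\qquad\text{so that}\qquad p=R(b):=\frac{9\lambda+3b}{11\lambda+b},
$$
$$
(z_0,z_1,z_3,z_4,z_6,z_7):=\frac{\lambda}{89+16p}\,(249-144p,\ 107-112p,\ 143-48p,\ 16p-1,\ 53-48p,\ 125-80p).
$$
The equations $z_1=7$, $z_3=6$, and $z_6=71/89$ are solved by $p=\psi_1$, $p=\psi_3$, and $p=\psi_6$, where
$$
\psi_1:=\frac{107\lambda-623}{112(\lambda+1)},\qquad\psi_3:=\frac{143\lambda-534}{48(\lambda+2)},\qquad\psi_6:=\frac{89(53\lambda-71)}{16(267\lambda+71)}.
$$
Let $b_0$ be the smaller root of
\begin{equation}\label{b0}
137b^2-(3425\lambda+1855)b+28075\lambda-5772=0,
\end{equation}
and put
$$
b_1:=\frac{756-\sqrt{353569}}{137}\approx1.17798,\qquad b_2:=\frac{675-16\sqrt{649}}{137}\approx1.95177,
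$$
$$
Z(\lambda,p):=\frac1{11-b}-\frac3{143(11-z_6)}-\frac{23609}{264576}.
$$
Seven breakpoints are defined as follows. The last three equations have unique positive solutions, because the $\psi_i$ increase with $\lambda$ while $R(b_1)$ and $R(b_2)$ decrease.
$$
\begin{array}{clrc}
i&\text{definition of }\lambda_i&\lambda_i\approx&\lambda_i/(1+\lambda_i)\approx\\\hline
1&\text{positive root of }2877\lambda^2+8410\lambda-1443&0.1625&0.1398\\
2&5772/28075&0.2056&0.1705\\
3&\text{root of }Z(\lambda,\psi_3)\text{ in }[5.9,6]&5.911&0.8553\\
4&\text{root of }Z(\lambda,\psi_6)\text{ in }[5.9,6]&5.966&0.8564\\
5&\psi_3=R(b_1)&6.047&0.8581\\
6&\psi_1=R(b_1)&48.25&0.9797\\
7&\psi_1=R(b_2)&49.38&0.9802
\end{array}
$$

\begin{theorem}\label{main}
Consider the traditional form of baccara banque, with cards dealt with replacement and only the totals of two-card hands observed. Let $\theta\in(0,1)$ and $\lambda=\theta/(1-\theta)$.

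\emph{(a)} If $\lambda\notin[\lambda_3,\lambda_4]$, then in every Nash equilibrium Player~1 draws on $5$ with probability
$$
p=\begin{cases}
0,&0<\lambda\le\lambda_1,\\
R(b_0),&\lambda_1\le\lambda\le\lambda_2,\\
9/11,&\lambda_2\le\lambda<\lambda_3,\\
\psi_3,&\lambda_4<\lambda\le\lambda_5,\\
R(b_1),&\lambda_5\le\lambda\le\lambda_6,\\
\psi_1,&\lambda_6\le\lambda\le\lambda_7,\\
R(b_2),&\lambda\ge\lambda_7.
\end{cases}
$$

\emph{(b)} If $\lambda_3<\lambda<\lambda_4$, exactly three values of $p$ occur in Nash equilibria: $(9/11)\vee\psi_6$, $\psi_3$, and the unique zero of $Z(\lambda,\cdot)$ between them. At $\lambda_3$ and at $\lambda_4$ exactly the first two occur.

\emph{(c)} In every Nash equilibrium, $x_s=X(\lambda g_{s,3}(p),\dots,\lambda g_{s,6}(p))$ for each signal $s$. For each such pair $(p,x)$, Banker's equilibrium strategies are exactly the solutions $d$ of the linear conditions \eqref{B}--\eqref{P1}.
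\end{theorem}

Part (c) follows from Lemma~\ref{conditions} and Proposition~\ref{second}. For the rest, call $(p,x,d)$ \textit{admissible} if it satisfies \eqref{B} and \eqref{P2}. We determine the sign of $\Phi$ at admissible triples in two lemmas.

\subsection{Small and moderate stakes on Player 1}

Let $Q(p):=\beta_4+g_{0,4}(\xi_{S,6})$, computed in row $S$, where $\beta_6=b$. This function is strictly decreasing in $p$. Both $Q(0)$ and $Q(9/11)$ increase with $\lambda$, and they vanish at $\lambda_1$ and $\lambda_2$, respectively. For $\lambda_1\le\lambda\le\lambda_2$ and $p\le9/11$,
$$
Q=\frac{25\lambda-b}{4}-\frac{1443+183b}{1123-137b},
$$
so $Q=0$ is equation \eqref{b0}, and the zero of $Q$ is $R(b_0)$.

\begin{lemma}\label{low}
At every admissible triple:
\emph{(a)} $\Phi<0$ if $p\le9/11$ and $Q(p)<0$;
\emph{(b)} $\Phi>0$ if $p<9/11$ and $Q(p)>0$;
\emph{(c)} $\Phi<0$ if $p>9/11$ and $\lambda\le2.8$.
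\end{lemma}

\begin{proof}
Let $f_s:=\sum_jc_{s,j}(\pi m_j+\sigma e_j)$, computed in row $s$, and let $f:=f_S+\sum_kf_k$. Then
$$
\Phi=f-(1-\nu)\tfrac{2069}{16}+\nu F(d(\cdot,N,\cdot)).
$$
By \eqref{B} and Table~\ref{AB},
$$
F(d(\cdot,N,\cdot))=\tfrac{1051}{16}-d(4,N,5)-11d(9,N,3)-143d(S,N,6)-7d(1,N,4).
$$
These four probabilities switch from 0 to 1 at $p=1/16$, $71/176$, $9/11$, and $107/112$. Therefore
\begin{equation}\label{targets}
\Phi\le f-92.38\ \text{ always},\qquad\Phi\ge f-94.67\ \text{ if }p<\tfrac9{11},\qquad\Phi\le f-121.73\ \text{ if }p>\tfrac9{11}.
\end{equation}
Appendix A bounds $\sum_kf_k$ on eight boxes in the $(\lambda,p)$-plane. It remains to bound $f_S$, so we work in row $S$ with $x=x_S$.

In this row $e_3=e_4=e_5=1$, and \eqref{F} gives $f_S=G+\sigma F$, where
$$
G:=\pi(117m_3+117m_4-143m_6)+\sigma\big(\tfrac{2069}{16}-C_3-C_4-C_6\big)-J,\qquad J:=13\pi m_5+\sigma C_5.
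$$
Thus $f_S\le G$ if $x<1$, and $f_S\ge G$ if $x>0$. The function $G$ is affine in $\delta$, so it suffices to bound it at pure best responses. It increases with each $\delta(k,3)$ and $\delta(k,4)$, and it decreases with each $\delta(k,6)$.

In all cases below, Banker draws at $(k,5)$ for $4\le k\le7$. By \eqref{order}, $(m_5,C_5)$ is one of
$$
(4,8),\ (5,5),\ (6,12),\ (7,7),\ (8,0),\ (8,16),\ (9,9),\ (13,13),\ (5,15),\ (7,21),\ (12,20).
$$
Table~\ref{AB} excludes the last three when $x\ge3/4$. It follows that $J\ge4$ always, and that $J=137/13$ if $m_5=13$. For $x\ge3/4$ we have $J\le137/13$ in general, $J\le6.15$ if $m_5\le7$, and $J\le4.1$ if $m_5\le5$.

Next, $\beta_4\ge-\frac73\beta_6$ and $g_{0,4}(x)+\frac73g_{7,6}(x)=128(1-x)/[3(89+16x)]$. Hence
\begin{equation}\label{implies}
x<1\ \text{ and }\ \beta_6+g_{7,6}(x)\le0\quad\Longrightarrow\quad\beta_4+g_{0,4}(x)>0.
\end{equation}
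If $x<\xi_{S,6}$, then $x\ge\xi_{7,6}$ by \eqref{X}, and \eqref{implies} gives $Q>\beta_4+g_{0,4}(x)>0$. So $\beta_4+g_{0,4}(x)$ always has the sign of $Q$.

(a) Here $\lambda<\lambda_2<0.21$ and $x=\xi_{S,6}\in[9/11,1)$. Banker stands at $(0,4)$, and hence at $(8,4)$ and $(9,4)$, where $g$ is smaller on this range of $x$. By \eqref{implies} he draws at $(7,6)$. Thus
$$
f_S\le2197\pi+188.3125\sigma-4\le136.99.
$$
If $\lambda\le0.04$, then $\beta_6\ge-0.12$ and $g_{6,6}(x)>0.122$, so he also draws at $(6,6)$, and
\begin{equation}\label{130}
f_S\le2054\pi+185.3125\sigma-4<130.
\end{equation}
Boxes A1, A2, A3, used for $\lambda\le0.04$, $0.04\le\lambda\le0.13$, and $\lambda\ge0.13$, bound $f$ above by $130-39.32$, $136.99-44.62$, and $136.99-46.38$. Each is less than $92.38$.

(b) Here $\lambda>\lambda_1>0.16$, and $x\ge3/4$ by \eqref{ranges}. We have $m_3=13$, $m_4\ge11$, and $m_6\le2$. If $m_4=11$, Banker stands at $(8,4)$, so $m_5\le5$. If $m_4=12$, he stands at $(9,4)$, so $\beta_5<2.17$ and $m_5\le7$. According as $m_4=11$, $12$, or $13$, $G$ is at least
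\begin{gather*}
2522\pi+221.3125\sigma-4.1>158.3,\qquad2639\pi+214.3125\sigma-6.15>160.5,\\
\text{or}\quad2756\pi+215.3125\sigma-137/13>161.9.
\end{gather*}
If $\lambda\ge0.4$, then $\beta_4\ge2.5$ and $m_4=13$. Boxes B1, B2, B3 therefore bound $f$ below by $158.3-63.35$, $161.9-66.43$, and $161.9-64.17$. Each exceeds $94.67$.

(c) Here $x=\xi_{S,6}<9/11$, and Banker draws at $(6,6)$ and $(7,6)$. If $\lambda\le0.2$, then $x\ge3/4$ and $\beta_4<1.25$, so $m_4\le7$ and \eqref{130} holds. In general,
$$
f_S\le2756\pi+215.3125\sigma-J\le172.8-J.
$$
If $\lambda\ge0.8$, then $m_5=13$: either $\lambda\ge1$ and $\beta_5>427/89$, or $x>3/5$ and $\beta_5>4.33>-g_{k,5}(x)$ for all $k$. Boxes A1, C1, C2 therefore bound $f$ above by $130-39.32$, $168.8-47.18$, and $162.3-42.44$. Each is less than $121.73$.

In all three cases \eqref{targets} completes the proof.
\end{proof}

\subsection{Large stakes on Player 1}

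Throughout this subsection, $\lambda\ge2.8$, $p\ge9/11$, and the triple is admissible. Let $d^\circ(k,j)$ be 1 if $g_{k,j}(9/11)>0$ and 0 otherwise, and put
$$
D_k:=\sum_jc_{k,j}[\bar d(k,j)-d^\circ(k,j)],\qquad T:=\tfrac{859}{16}+\sum_kD_k.
$$
In rows $S$ and $6$ we have $\beta_5>427/89$, so Banker always draws there for $j\le5$. Since $\sum_{k,j}c_{k,j}d^\circ(k,j)=-38$, we obtain
\begin{equation}\label{TY}
\Phi=T-143\,\bar d(S,6).
\end{equation}

In either of these two rows write $z$ for $\beta_6$, which is $b$ in row $S$ and $z_6$ in row 6. Write $Y$ for $143\,\bar d(s,6)$. We have $x=\xi_{S,6}$ and $F=171/16+C_6-143e_6$, which vanishes for $z<3$ and is nonpositive for $z\ge3$. As $z$ increases from 0, the first two cells $(k,6)$ to switch to drawing are $(8,6)$ and $(5,6)$. They switch at the smaller roots of $137z^2-1512z+1591$ and $137z^2-1350z+2113$, which are $b_1$ and $b_2$. Solving for $e_6$ gives
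\begin{equation}\label{Y}
\begin{array}{ll}
Y=Y_0(z):=[7590-1272/(11-z)]/169\in(44.14,44.23),&0<z<b_1,\\[2pt]
Y=[9097-2808/(11-z)]/169\in(51.99,52.14),&b_1<z<b_2,\\[2pt]
Y>55,&z>b_2.
\end{array}
\end{equation}
The last line uses $m_6\ge4$ and $C_6\ge7$. At $z=b_1$ and $z=b_2$, $Y$ lies between its one-sided limits. In row $S$ with $b=0$,
\begin{equation}\label{Y0}
Y=Y_0(0)-143\nu\,[1-d(S,N,6)],
\end{equation}
and every value of $d(S,N,6)$ is admissible. Put $K:=811/16-16236/2197\approx43.2974$.

\begin{lemma}\label{high}
\emph{(a)} Always $T<54.2$. If $z_3<6$, then $T<44$.

\emph{(b)} Let $b\le b_2$. If $z_1<7$, then $T<51.6$. If $z_1>7$, then $T>52.3$.

\emph{(c)} Let $b<b_1$. If $z_6>71/89$, then $T>44.27$. If $z_6\le71/89$ and $z_3\ge6$, then
\begin{equation}\label{exact}
T-Y_0(b)=\tfrac{1272}{169}Z+D_3+\tfrac{1068}{2197}[1-d(8,0,3)]+\varepsilon,
\end{equation}
where $\varepsilon\ge0$, with $\varepsilon=0$ if $p\le0.836$. Here $D_3=0$ unless $z_3=6$, in which case $D_3\le0$ and every value in $[-0.46,0]$ is admissible. Likewise $d(8,0,3)=1$ unless $z_6=71/89$, in which case every value in $[0,1]$ is admissible.
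\end{lemma}

\begin{proof}
The vector $(z_0,z_1,z_3,z_4,z_6,z_7)$ is proportional to $(1443,169,1141,133,151,655)$ at $p=9/11$, to $(879,77,713,89,83,395)$ at $p=6/7$, and to $(21,-1,19,3,1,9)$ at $p=1$. Ratios of the $z_i$ are fractional linear in $p$, so these vectors give the comparisons used below. In particular, $z_3\le6$ implies $z_6<71/89$.

From Table~\ref{AB} and $\lambda\ge2.8$,
\begin{gather*}
D_0=-36\,\bar d(0,4),\qquad D_1=-7\,\bar d(1,4),\qquad D_3=-3\,\bar d(3,5),\qquad D_4=1-\bar d(4,5),\\
D_6=-3[1-\bar d(6,6)],\qquad D_7=-5\sum_j[1-\bar d(7,j)].
\end{gather*}
The relevant values of $\beta_j$ are $-z_0,-z_1,-z_3,z_4,z_6,z_7$, respectively. We have $0\le D_4\le9\pi\le945/2197$. Also $D_2,D_5,D_9\le0$, with equality if $\lambda>5.9$. (In row 2, $\beta_5<-65/12$ gives $x_2\ge\xi_{S,5}>9/11$, so Banker always draws on 4.) We need three further facts.

\textit{Rows $0$ and $1$.} If $z_k>7$, then $D_k=0$. If $z_k<6$, then $e_4=1$. If $6\le z_k<7$, then $x_k=\xi_{S,4}>0$, so $F=117e_4-1109/16\ge0$. Hence $z_0<7$ implies $D_0<-4.03$, and $z_1<7$ implies $D_1<-0.78$.

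\textit{Row $3$.} Here $F=171/16-13e_5+C_5$. If $z_3<6$, then either $x_3=1$ and $e_5=1$, or $F\le0$. So $e_5\ge171/208$ and $D_3<-0.46$. If $z_3\ge6$, then $x_3=1$ and $C_5=0$. In that case $e_5=0$ if $z_3>6$, while any $e_5\in[0,171/208]$ is admissible if $z_3=6$.

\textit{Row $8$.} Here $\beta_3=-z_6$. If $\beta_4<-7$, which holds for $\lambda>5.9$, then $x_8=0$ and $D_8=-3\,\bar d(8,3)$. This equals $-4809/2197$ if $z_6<71/89$, and is at least $-3741/2197$ if $z_6>71/89$. At $z_6=71/89$ the probability $d(8,0,3)$ is free.

(a) If $z_3\ge6$, then $\lambda>5.9$, only $D_4$ can be positive, and $T<54.2$.

Let $z_3<6$. Then $|z_1|<0.9$, $z_6<71/89$, and $z_7<321/89$. Thus $x_1=1$ and $D_1\le-7(5\pi+\sigma)=-6587/2197$. In row 7, Banker stands at $(0,5)$, $(1,5)$, and $(k,6)$ for $k\le4$; to see this, use $x_7=0$ if $z_7\ge3$ and $x_7\le9/11$ otherwise. These cells have total weight 13, so $D_7\le-5785/2197$.

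We claim that $D_0+D_8\le-4809/2197$. This is clear if $\beta_4<-7$ in row 8. If not, then $z_0<7$ and $D_0<-4.03$. The term $j=3$ of $D_8$ is at most $-3(10\pi+\sigma)<-2$. Its other terms total at most $14[\pi(1)+\sigma(1)]<3.33$ if $x_8=1$. If $x_8<1$, then $\beta_4<-6$ and they total at most $7\sigma<2$. The claim follows. Summing, $T\le K+3(44.23)/143-0.46<44$.

(b) Since $z_3>z_1$, part (a) lets us assume $z_3\ge6$. Direct calculation gives
$$
169z_6-151z_1=\frac{19200\,b}{1123+137b/\lambda}\in[0,34.2].
$$
If $z_1<7$, then $z_6<587/89$. Banker stands at $(1,6)$ and $(2,6)$ in row 6, and draws at $(3,3)$, $(4,3)$, $(S,3)$ in row 8. Hence $D_6+D_8\le-2940/2197$. Moreover $D_1+D_4<-0.78$. Indeed, if $z_1<6$ then $D_1<-1.32$, while if $z_1\ge6$ then $z_4>4.7$, $x_4=1$, and $D_4=0$. So $T<51.6$.

If $z_1>7$, then $z_0,z_3,z_7>7$, so $D_0=D_1=D_3=D_7=0$. Also $z_6>481/89$, which gives $D_6+D_8\ge-2940/2197$. So $T>52.3$.

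(c) In both cases $z_3\ge6$, so $\lambda>5.9$ and $p<6/7$. Then $z_0>7$, $z_1>3/7$, and $z_7>285/89$. It follows that $D_0=0$, $D_1\ge-6587/2197$, and $\varepsilon:=D_7+5785/2197\ge0$.

If $z_6>71/89$, we use $D_4\ge0$ and $D_8\ge-3741/2197$ to get $T\ge K+123/2197+3(44.14)/143>44.27$.

If $z_6\le71/89$, then $z_1<23/21$, $z_4<19/21$, and $x_1=x_4=1$. So $D_1=-6587/2197$ and $D_4=945/2197$. If also $p\le0.836$, then $z_7<321/89$ and $\varepsilon=0$. Summing, and using the identity $K+\frac3{143}Y_0(z_6)-Y_0(b)=\frac{1272}{169}Z$, gives \eqref{exact}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Every finite game has an equilibrium in mixed strategies (Nash 1951). So whenever only one value of $p$ is possible, that value occurs.

Let $\lambda\le2.8$, and let $p_*$ be the value asserted in (a). By Lemma~\ref{low}, $\Phi>0$ for $p<p_*$ and $\Phi<0$ for $p>p_*$. Condition \eqref{P1} forces $p=p_*$.

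Let $\lambda>2.8$. Lemma~\ref{low}(b) forces $p\ge9/11$. If $b>b_2$, which includes the case $p=1$, then $\Phi<0$ by \eqref{TY}, \eqref{Y}, and Lemma~\ref{high}(a). So an equilibrium has $0\le b\le b_2$ and $\Phi=0$. Comparing \eqref{Y} with Lemma~\ref{high}(a) and (b), we find:
\begin{itemize}
\item $b=b_2$ requires $z_1\ge7$, that is, $\lambda\ge\lambda_7$;
\item $b_1<b<b_2$ requires $z_1=7$, so $p=\psi_1$ and $\lambda_6<\lambda<\lambda_7$;
\item $b=b_1$ requires $z_3\ge6$ and $z_1\le7$, that is, $\lambda_5\le\lambda\le\lambda_6$.
\end{itemize}

It remains to consider $0\le b<b_1$. Then $z_6\le71/89$ by Lemma~\ref{high}(c). In this region $Z$ increases with $b$ and decreases with $z_6$. It is therefore strictly increasing in $p$ for fixed $\lambda$, and strictly increasing in $\lambda$ along each of the curves $p=\psi_3$ and $p=\psi_6$. Furthermore, $Z<0$ if $b=0$, $Z>0$ if $b\ge0.1$, and $\frac{1272}{169}|Z|<0.1$.

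If $b>0$, then $z_3\ge6$ by Lemma~\ref{high}(a), so \eqref{exact} equals $\Phi$. Note that $\varepsilon>0$ implies $p>0.836$, hence $b>0.5$ and $Z>0$. Since $z_3=6$ and $z_6=71/89$ cannot hold together, four possibilities are left:
\begin{enumerate}
\item $p=9/11$, which requires $\psi_6\le9/11$, that is, $\lambda\le79733/13439\approx5.933$;
\item $p=\psi_6>9/11$ and $Z\le0$, that is, $79733/13439<\lambda\le\lambda_4$;
\item $p=\psi_3$ and $Z\ge0$, that is, $\lambda_3\le\lambda<\lambda_5$;
\item $(9/11)\vee\psi_6<p<\psi_3$ and $Z=0$. By monotonicity, there is one such $p$ if $\lambda_3<\lambda<\lambda_4$ and none otherwise.
\end{enumerate}
This proves (a), and shows that no value other than those in (b) can occur.

Finally let $\lambda_3\le\lambda\le\lambda_4$. All the candidates satisfy $p\le\psi_3<0.836$, so $\varepsilon=0$. Proposition~\ref{second} supplies an admissible triple for each. By \eqref{Y0} and \eqref{exact}, we can make $\Phi=0$ by adjusting $d(S,N,6)$ in case 1, $d(8,0,3)$ in case 2, and $d(3,S,5)$ in case 3. In case 4, $\Phi=0$ already. Hence every candidate occurs.\qed

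\begin{remark}
For every $\theta$, the last line of \eqref{ranges} gives $x_7<x_N=9/11$. Thus Player~2 always makes use of the information that the simplified model withholds from him.
\end{remark}

\begin{remark}
For equal stakes, $\theta=1/2$, the theorem gives $p=x_S=x_N=9/11$, $x_6=4827/6101$, $x_7=4071/5849$, and $x_k=1$ for all other $k$. Banker is indifferent at five information sets, and \eqref{P2} and \eqref{P1} determine his strategy there:
$$
d(6,S,6)=\tfrac{203}{2288},\quad d(7,S,6)=\tfrac{699}{2288},\quad d(S,S,6)=\tfrac{299}{2288},\quad d(N,S,6)=\tfrac{859}{2288},\quad d(S,N,6)\approx0.464.
$$
In this case the entire equilibrium is unique in behavioral strategies. In the simplified model, Ethier and Lee (2015) found a segment of Banker equilibrium strategies at $\theta=1/2$.
\end{remark}

\section{Summary}

With cards dealt with replacement and only two-card totals observed, the traditional form of \textit{baccara banque} can be solved without restricting Player~2's information. Player~2's equilibrium strategy is a fixed minimum--maximum combination of eleven switching points of Banker. Player~1's equilibrium strategy is unique, and is given by one of seven formulas, except for $\theta$ in an interval of length about $0.001$. There are three equilibrium values inside that interval and two at each of its endpoints. Banker's strategies then follow from linear conditions. An exact description of the cooperative solutions of the traditional game remains open.

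\section*{Appendix A. Bounds for rows 0--9}

We bound $f_k=\sum_jc_{k,j}(\pi m_j+\sigma e_j)$ at admissible triples with $(\lambda,p)$ in a given box. Each entry is obtained in three steps.

First, \eqref{ranges} confines $x_k$ to one of the intervals
$$
\mathrm U=[0,1],\qquad\mathrm V=[\tfrac34,1],\qquad\mathrm W=[\tfrac9{11},1],\qquad\mathrm W'=[\tfrac9{11},\tfrac{15}{17}],\qquad\mathrm I=\{1\}.
$$

Second, call the cell $(t,j)$ \textit{forced} if $\lambda g_{k,j}(p)+g_{t,j}(x)$ is positive throughout the box and the interval, and \textit{possible} if it is nonnegative somewhere. By monotonicity, only endpoints need to be examined. For an upper bound we count in $m_j$ and $e_j$ the possible cells when $c_{k,j}>0$ and the forced cells when $c_{k,j}<0$. For a lower bound we do the reverse.

Third, the resulting expression is affine in $x$, so we evaluate it at the endpoints of the interval and round outward.

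In boxes A1--A3 we use one refinement. There $x_k\ge3/4$, so $F\ge0$. Also $e_3=e_4=e_5=1$, $C_3\le-54$, $C_4\le0$, and $C_5\le9$. Hence $143e_6\le747/16+C_6$. According as $m_6\le2$, $m_6\le1$, or $m_6=0$, this gives $e_6\le0.383$, $0.362$, or $0.327$.

An entry lists the interval, then $(m_3,m_4,m_5,m_6)$, then a number $e$, and finally the bound. The number $e$ encodes $(e_3,e_4,e_5,e_6)$, filled from the left, so 2 means $(1,1,0,0)$ and 3.362 means $(1,1,1,0.362)$.

For example, in row 0 of box A2 we have $\beta_3>0$, $\beta_4>-0.37$, $\beta_5<-0.16$, and $\beta_6<-0.18$. On W this gives $m_3\ge12$, $m_4\ge6$, $m_5\le3$, and $m_6\le1$. Since $(c_{0,j})=(-36,-36,4,44)$, we get $f_0\le-592\pi-52.072\sigma\le-38.15$.

\begin{small}
\medskip\noindent\textbf{Upper bounds for small $\lambda$.} Box A1 has $0\le p\le1$. Boxes A2 and A3 have $0\le p\le9/11$.
$$
\begin{array}{cc|llr|llr|llr}
k&&\multicolumn{3}{c|}{\text{A1: }0<\lambda\le0.21}&\multicolumn{3}{c|}{\text{A2: }0.04\le\lambda\le0.13}&\multicolumn{3}{c}{\text{A3: }0.13\le\lambda\le0.21}\\\hline
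0&\mathrm W&(12,5,4,2)&3.383&-33.96&(12,6,3,1)&3.362&-38.15&(12,5,3,0)&3.327&-38.82\\
1&\mathrm W&(12,6,2,2)&3.383&-10.16&(12,6,2,1)&3.362&-10.31&(13,6,2,0)&3.327&-10.81\\
2&\mathrm W&(12,6,2,0)&3&-7.61&(13,6,3,0)&3&-8.09&(13,6,2,0)&3&-7.85\\
3&\mathrm W&(12,6,3,0)&3&-4.71&(13,6,3,0)&3&-4.85&(13,7,3,0)&3&-5.00\\
4&\mathrm W&(12,6,4,0)&3&-1.61&(13,7,4,0)&3&-1.71&(13,7,4,0)&3&-1.71\\
5&\mathrm W&(13,11,4,2)&3.383&2.10&(13,7,4,2)&3.383&1.91&(13,11,4,1)&3.362&2.05\\
6&\mathrm V&(13,7,4,2)&3.383&5.75&(13,7,4,2)&3.383&5.75&(13,7,4,2)&3.383&5.75\\
7&\mathrm V&(13,7,4,2)&3.383&9.58&(13,7,4,2)&3.383&9.58&(13,7,4,2)&3.383&9.58\\
8&\mathrm W'&(12,6,4,2)&3.383&5.06&(12,6,4,2)&3.383&5.06&(12,6,4,2)&3.383&5.06\\
9&\mathrm W&(12,5,4,2)&3.383&-3.76&(12,6,4,2)&3.383&-3.81&(12,5,3,1)&3.362&-4.63\\\hline
\text{sum}&&&&-39.32&&&-44.62&&&-46.38
\end{array}
$$

\noindent\textbf{Lower bounds for $0\le p\le9/11$.}
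$$
\begin{array}{c|clcr|clcr|clcr}
k&\multicolumn{4}{c|}{\text{B1: }0.16\le\lambda\le0.4}&\multicolumn{4}{c|}{\text{B2: }0.4\le\lambda\le2}&\multicolumn{4}{c}{\text{B3: }\lambda\ge2}\\\hline
0&\mathrm W&(13,6,2,0)&3&-45.46&\mathrm I&(13,5,0,0)&2&-44.61&\mathrm U&(13,3,0,0)&2&-43.79\\
1&\mathrm W&(13,7,3,0)&3&-11.82&\mathrm I&(13,6,2,0)&3&-11.01&\mathrm U&(13,6,0,0)&2&-9.37\\
2&\mathrm W&(13,7,3,0)&4&-9.48&\mathrm U&(13,12,3,0)&3&-9.94&\mathrm U&(13,13,0,0)&3&-9.53\\
3&\mathrm W&(13,7,3,0)&4&-5.69&\mathrm U&(13,13,3,0)&3&-6.09&\mathrm U&(13,13,2,0)&3&-5.96\\
4&\mathrm V&(13,12,4,1)&4&-2.24&\mathrm V&(13,13,4,0)&3&-2.02&\mathrm U&(13,13,13,0)&3&-2.44\\
5&\mathrm V&(13,7,4,0)&3&1.71&\mathrm V&(13,12,4,0)&3&1.95&\mathrm U&(13,13,8,0)&3&2.19\\
6&\mathrm V&(13,7,4,2)&3&5.43&\mathrm U&(13,6,4,2)&3&5.28&\mathrm U&(13,13,13,2)&3&7.53\\
7&\mathrm U&(11,6,4,2)&3&8.33&\mathrm U&(11,6,4,2)&3&8.33&\mathrm U&(13,6,4,2)&3&8.81\\
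8&\mathrm W&(12,5,2,0)&3&2.70&\mathrm W&(12,2,0,0)&3&1.03&\mathrm U&(12,0,0,0)&1&-2.32\\
9&\mathrm W&(13,6,2,0)&3&-6.83&\mathrm I&(13,5,0,0)&2&-9.35&\mathrm U&(13,2,0,0)&2&-9.29\\\hline
\text{sum}&&&&-63.35&&&&-66.43&&&&-64.17
\end{array}
$$

\noindent\textbf{Upper bounds for $9/11\le p\le1$.}
$$
\begin{array}{c|clcr|clcr}
k&\multicolumn{4}{c|}{\text{C1: }0.2\le\lambda\le0.8}&\multicolumn{4}{c}{\text{C2: }0.8\le\lambda\le2.8}\\\hline
0&\mathrm I&(13,5,2,0)&3&-43.46&\mathrm I&(13,2,0,0)&3&-38.68\\
1&\mathrm I&(13,6,0,0)&3&-10.33&\mathrm I&(13,6,0,0)&2&-9.00\\
2&\mathrm I&(13,7,2,0)&3&-8.09&\mathrm U&(13,6,0,0)&2&-6.43\\
3&\mathrm V&(13,7,2,0)&3&-4.85&\mathrm U&(13,8,0,0)&3&-4.71\\
4&\mathrm V&(13,7,4,0)&3&-1.71&\mathrm U&(13,13,4,0)&3&-2.00\\
5&\mathrm V&(13,13,6,1)&4&2.37&\mathrm U&(13,13,13,0)&3&2.44\\
6&\mathrm V&(13,13,7,2)&4&7.39&\mathrm U&(13,13,13,2)&4&8.40\\
7&\mathrm U&(13,7,4,2)&4&10.95&\mathrm U&(13,12,6,3)&4&12.57\\
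8&\mathrm W&(12,6,3,1)&4&5.30&\mathrm I&(12,4,2,0)&3&2.37\\
9&\mathrm W&(13,4,2,0)&4&-4.75&\mathrm I&(13,0,0,0)&3&-7.40\\\hline
\text{sum}&&&&-47.18&&&&-42.44
\end{array}
$$
\end{small}

\section*{References}
\begin{description}
\item Downton, F. and Lockwood, C. (1976). Computer studies of baccarat, II: Baccarat-banque. \textit{J. Roy. Statist. Soc. Ser. A} \textbf{139}, 356--364.
\item Ethier, S. N. and G\'amez, C. (2013). A game-theoretic analysis of \textit{baccara chemin de fer}. arXiv:1305.5468.
\item Ethier, S. N. and Lee, J. (2015). On the three-person game \textit{baccara banque}. \textit{Games} \textbf{6}, 57--78. arXiv:1410.7052.
\item Ethier, S. N. and Lee, J. (2023). A game-theoretic analysis of \textit{baccara chemin de fer}, II. arXiv:2308.00118.
\item Foster, F. G. (1964). A computer technique for game-theoretic problems I: Chemin-de-fer analyzed. \textit{Comput. J.} \textbf{7}, 124--130.
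\item Kemeny, J. G. and Snell, J. L. (1957). Game-theoretic solution of baccarat. \textit{Amer. Math. Monthly} \textbf{64}, 465--469.
\item Nash, J. (1951). Non-cooperative games. \textit{Ann. of Math.} \textbf{54}, 286--295.
\end{description}

\end{document}
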